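# Sharp PAC-Bayes Bounds for Scoring Functions: The Effective Size of a Ranking Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chromatic PAC-Bayes bounds treat a ranking sample of $\ell$ items as $\ell/2$ independent examples, and a bipartite sample as $\ell_{\min}$ of them. These sizes come from optimal colorings of the dependency graph of the pairs. That graph does not record that a rule given by a scoring function is transitive, and we determine what transitivity is worth. For $k$-partite ranking we give an explicit effective sample size. It equals $\ell_{\min}$ for two classes, exceeds the chromatic size for three or more, and is asymptotic to $3\ell/4$ for distinct labels. It is sharp whenever the class sizes are unimodal. For general ranking we find the exact worst-case generalization gap at every value of $\mathrm{KL}(Q\|P)/\ell$. This optimal bound charges less for complexity than any valid bound can charge for confidence, so no bound depending on $\mathrm{KL}(Q\|P)+\ln(1/\delta)$ alone attains it. The proofs rest on a martingale reduction to product measures and on a sharp variance inequality for ranks.

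## 1. Introduction

### 1.1 Background

Ralaivola, Szafranski and Stempfel (2009) obtain two PAC-Bayes bounds for ranking by coloring the dependency graph of the pairs of a sample. The role of the sample size is played by $\lfloor \ell/2\rfloor$ for real-valued labels, and by the size $\ell_{\min}$ of the smaller class for binary labels. By exhibiting cliques, they show that their colorings essentially cannot be improved. They also note that ranking rules usually have the form $h(x,x')=f(x)-f(x')$ for a scoring function $f$, and that their bounds cover this case as they stand.

A scoring function is far more constrained than an arbitrary rule, yet both have the same dependency graph. We therefore ask: *how many independent examples is a ranking sample worth when the hypotheses are scoring functions, and how does the answer depend on the labels?*

### 1.2 Contribution

Suppose the labels split the sample into classes of sizes $\ell_1\ge\dots\ge\ell_k$, and let $L_a=\ell_1+\dots+\ell_{a-1}$. Our first answer is
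$$\ell_{\rm eff}=\frac{\big(\sum_a \ell_aL_a\big)^2}{\sum_a\ell_aL_a^2}.$$
We prove a PAC-Bayes bound with this sample size, and a matching lower bound for all unimodal class sizes.

Our second answer concerns the general ranking risk. When $\mathrm{KL}(Q\|P)=\kappa\ell$, the worst-case gap between true and empirical risk converges to a function $\Psi(\kappa)$, which we identify for all $\kappa$. For small $\kappa$ we have $\Psi(\kappa)\sim\sqrt{2\kappa/3}$, against $\sqrt\kappa$ for the chromatic bound.

Finally, the constant $2/3$ must be raised to at least $27/32$ if arbitrary ranking rules are allowed. The same is true for a single scoring function if $\kappa\ell$ stands for $\ln(1/\delta)$. The reason is that an unlucky sample may have atypical labels, whereas a choice among many hypotheses cannot alter the labels.

### 1.3 Related Results

The size $\lfloor\ell/2\rfloor$ goes back to Hoeffding (1963), and the use of fractional colorings to Janson (2004); see the survey of Zhang and Amini (2022). Splitting the pairs into independent blocks also underlies the PAC-Bayesian analysis of the AUC by Ridgway et al. (2014) and the inequalities of Ke (2026) for arbitrary comparison graphs. Ai et al. (2026) remove the floor from Hoeffding's bound for finite populations. Arguments of this kind apply to all bounded kernels, so they cannot reach $2/3$. Neither can the worst case of variance-sensitive bounds for U-statistics (Arcones, 1995; Clémençon et al., 2008; Peel et al., 2010). Both limitations follow from Proposition 15.

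The closest earlier results concern variances of rank statistics. For two classes, our Lemma 9 follows from van Dantzig's (1951) bound for the Mann–Whitney statistic; see also Birnbaum and Klose (1957). Hájek (1968) bounds the variance of linear rank statistics of independent observations up to a constant. We know of no earlier sharp inequality for $k\ge3$. Daniels and Kendall (1947) bound the variance of Kendall's $\tau$ with the constant that corresponds to $\ell/2$. The example in Proposition 15 is of the kind they considered, and its misranked pairs form the quasi-clique of Ahlswede and Katona (1978).

Several tools are borrowed. Lemma 7 combines the conditioning argument of Marton (1986) with the PAC-Bayes proofs of Seeger (2002) and McAllester (2003). Lemma 8 is a mean-field approximation, of a type developed for spin systems by Jain et al. (2019), Eldan (2020) and Augeri (2021). Lemma 17 is a relative of Topsøe's (2000) comparison of divergences, and Lemma 13 is the usual random coding argument.

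### 1.4 Organization of the Paper

Section 2 sets the notation and states the chromatic bounds. Section 3 gives the new bounds and their proofs. Section 4 proves that they are optimal. Technical lemmas are collected in the appendix.

## 2. Chromatic Ranking Bounds

Let $D$ be the distribution of an item $Z=(X,Y)\in\mathcal X\times\mathbb R$, with $\mathcal X$ standard Borel. Let $\mathbf Z=\{Z_i\}_{i=1}^\ell\sim D^\ell$, with $\ell\ge2$. The prior $P$ and the posteriors $Q$ are distributions over a family $\mathcal F\subseteq\mathbb R^{\mathcal X}$, and $(f,x)\mapsto f(x)$ is assumed measurable. The number of pairs misranked by $f$ is
$$I(f,\mathbf Z):=\sum_{i<j}\mathbb I_{(Y_i-Y_j)(f(X_i)-f(X_j))<0}.$$

For *general ranking*, the empirical and true risks are
$$\hat R^{\rm rank}(f):=I(f,\mathbf Z)\Big/\binom\ell2,\qquad R^{\rm rank}(f):=\mathbb E\,\hat R^{\rm rank}(f).$$

For *$k$-partite ranking*, group the items by label. Number the $k$ resulting classes so that $\ell_1\ge\dots\ge\ell_k$; this need not be the order of the labels. With $m:=\sum_{a<b}\ell_a\ell_b$, set
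$$\hat R^{\rm part}(f):=I(f,\mathbf Z)/m,\qquad R^{\rm part}(f):=\mathbb E\big[\hat R^{\rm part}(f)\mid Y_1,\dots,Y_\ell\big].$$
Thus $R^{\rm part}$ averages the bipartite misranking risks of all pairs of classes, with weights $\ell_a\ell_b/m$. For $k=2$ it is one minus the AUC. Statements about it are void when $k=1$.

In both settings, $\hat e_Q$ and $e_Q$ are the averages of the empirical and true risks over $f\sim Q$. We write $\mathrm{kl}$ for the divergence between Bernoulli distributions.

**Theorem 1 (Ralaivola et al., 2009).** *$\forall D$, $\forall\mathcal F$, $\forall\delta\in(0,1]$, $\forall P$, with probability at least $1-\delta$,*
$$\forall Q,\quad \mathrm{kl}(\hat e_Q\|e_Q)\le\frac1n\Big[\mathrm{KL}(Q\|P)+\ln\frac{n+1}\delta\Big],$$
*where $n=\lfloor\ell/2\rfloor$ for general ranking and $n=\ell_{\min}$ for bipartite ranking.*

If $K$ denotes the bracket, Pinsker's inequality gives $|e_Q-\hat e_Q|\le\sqrt{K/(2n)}$. For $k$ classes, the generalized chromatic bound of the same paper has this leading term with $n=m/\chi^*$, where $\chi^*$ is the fractional chromatic number. The pairs containing a given item of the smallest class form a clique, so $m/\chi^*\le m/(\ell-\ell_k)$.

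## 3. PAC-Bayes Bounds for Scoring Functions

### 3.1 Effective Size and Gap Profile

**Definition 2 (Effective Size).** Let $L_a:=\sum_{b<a}\ell_b$, so that $m=\sum_a\ell_aL_a$. We set
$$V:=\sum_a\ell_aL_a^2,\qquad \ell_{\rm eff}:=m^2/V.$$

**Definition 3 (Gap Profile).** For $\theta\in[-1,1]$, let
$$\varphi(\theta):=(1+\theta)\ln\frac{1+\theta}{1-\theta}-2\theta,$$
with $\varphi(-1)=2$ and $\varphi(1)=\infty$. For $\kappa\ge0$, we set
$$\Psi(\kappa):=\sup\big\{\mathbb E\max(|\theta|,|\theta'|)\ :\ \mathbb E\theta=0,\ \mathbb E\varphi(\theta)\le\kappa\big\},$$
where $\theta,\theta'$ are IID with values in $[-1,1]$.

We will use the following observation. If $\xi$ is uniform on $[0,1]$ and $(\xi',\theta')$ is an independent copy of $(\xi,\theta)$, then
$$2\,\mathbb E\,\xi|\theta|=\mathbb E\big[|\theta|\mathbb I_{\xi>\xi'}+|\theta'|\mathbb I_{\xi'>\xi}\big]\le\mathbb E\max(|\theta|,|\theta'|).\tag{1}$$
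Equality holds if $|\theta|$ is a nondecreasing function of $\xi$. Every $\theta$ can be coupled with such a $\xi$.

**Proposition 4.**

1. *$m/(\ell-\ell_k)\le\ell_{\rm eff}\le 2m/\ell$, and the first inequality is strict for $k\ge3$.*
2. *$\Psi$ is nondecreasing, concave and continuous, and*
$$\Psi(\kappa)\le\min\Big\{\sqrt{\tfrac{2\kappa}3}+\tfrac\kappa6,\ \sqrt{\tfrac{4\kappa}5}\Big\}.$$
*As $\kappa\to0$, we have $\Psi(\kappa)\ge\sqrt{2\kappa/3}+\kappa/16-O(\kappa^{3/2})$.*

**Proof.** 1. We have $V\le L_km=(\ell-\ell_k)m$, strictly if $k\ge3$. With $e_3:=\sum_{a<b<c}\ell_a\ell_b\ell_c$,
$$\ell m=\sum_{a<b}\ell_a\ell_b(\ell_a+\ell_b)+3e_3\le2\Big(\sum_{a<b}\ell_a^2\ell_b+2e_3\Big)=2V.$$

2. The objective equals $\int_0^1(1-\mathbb P(|\theta|\le t)^2)\,dt$, which is concave in the law of $\theta$. The constraints are linear in that law, so $\Psi$ is concave. It is clearly nondecreasing.

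For the upper bounds, write the objective as $2\mathbb E\xi|\theta|$. Then apply Lemma 17 (Appendix) and the Cauchy–Schwarz inequality, using $\mathbb E\xi^2=1/3$. These bounds also give continuity at $0$.

For the lower bound, take $\theta=t\xi$ if $\xi<1/\sqrt2$ and $\theta=-t\xi$ otherwise. Then $\mathbb E\theta=0$ and the objective is $2t/3$. Since $\varphi(\theta)=2\theta^2+\frac23\theta^3+O(\theta^4)$, we get $\mathbb E\varphi(\theta)=\frac23t^2-\frac1{12}t^3+O(t^4)$. Solving for $t$ gives the claim. ∎

### 3.2 The Bounds

**Theorem 5 (Scoring PAC-Bayes Bound (I): $k$-partite Ranking).** *$\forall D$, $\forall\mathcal F$, $\forall\delta\in(0,1]$, $\forall P$, with probability at least $1-\delta$, conditionally on the labels and hence also unconditionally,*
$$\forall Q,\quad |e^{\rm part}_Q-\hat e^{\rm part}_Q|\le\Big(1+\sqrt{\tfrac2\ell}\Big)\sqrt{\frac{K}{2\ell_{\rm eff}}}+\frac{K}{3\ell_{\rm eff}},$$
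*where $K:=\mathrm{KL}(Q\|P)+\ln\frac{4\ell_{\rm eff}+1}\delta$.*

**Theorem 6 (Scoring PAC-Bayes Bound (II): General Ranking).** *$\forall D$, $\forall\mathcal F$, $\forall\delta\in(0,1]$, $\forall P$, with probability at least $1-\delta$,*
$$\forall Q,\quad |e^{\rm rank}_Q-\hat e^{\rm rank}_Q|\le\Psi\Big(\frac K\ell\Big)+\frac{3\sqrt K}{\ell}+\frac{3+\sqrt{2\ln(4/\delta)}}{\sqrt\ell},$$
*where $K:=\mathrm{KL}(Q\|P)+\ln\frac{\ell^2}\delta$.*

Both are proved in Section 3.3. We first discuss what they say.

- **Values of $\ell_{\rm eff}$.** Two classes give $\ell_{\min}$. For $k$ equal classes, coloring gives at most $\ell/2$, whereas
$$\ell_{\rm eff}=\frac{3(k-1)}{4k-2}\,\ell.$$
This is $3\ell/5$ for three classes and $2\ell/3$ for five, and it is asymptotic to $3\ell/4$ for distinct labels. For sizes $(n,n,1)$, the gain over $m/\chi^*$ tends to a factor of $2$.
- **Complexity and confidence.** In Theorem 6, $\delta$ also appears outside $K$. Section 4.3 shows that this is unavoidable. The terms after $\Psi$ are of lower order when $\ln(\ell/\delta)\ll\mathrm{KL}(Q\|P)=O(\ell)$.
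- **Scope.** Our optimality claims concern bounds on the gap that do not use the value of the risk. Theorem 1 does use it, and to first order gives $\sqrt{4e_Q(1-e_Q)K/\ell}$ for general ranking. Our leading term is smaller when $e_Q(1-e_Q)>1/6$. For small risks Theorem 1 remains preferable, and a union bound allows one to take the better of the two.

### 3.3 Proof of Theorems 5 and 6

There are three steps. We reduce the problem to bounding how far a change of measure can move the mean of $I(f,\mathbf Z)$. We then show that only product measures matter. Transitivity is used in the last step, which treats product measures.

#### Step 1: changes of measure

**Lemma 7.** *Let $\mathbf Z\sim M$, let $\psi(f,\mathbf Z)\in[-1,1]$, and let $W(\mathbf Z)\ge0$ be bounded and not depend on $f$. Let $T$ be continuous, concave and strictly increasing on $[0,\infty)$, with $T(0)=0$ and $T(b)\ge1$. Suppose that for every $f$, and every law $\Lambda$ with $u:=\mathrm{KL}(\Lambda\|M)<\infty$,*
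$$|\mathbb E_\Lambda\psi(f,\mathbf Z)|\le T(u)+\mathbb E_\Lambda W.\tag{2}$$
*Then, with probability at least $1-\delta$,*
$$\forall Q,\quad|\mathbb E_{f\sim Q}\psi(f,\mathbf Z)|\le T\Big(\mathrm{KL}(Q\|P)+\ln\frac{2b+1}\delta\Big)+W(\mathbf Z).$$

**Proof.** Fix $f$ and $t\ge0$, and let $A:=\{\psi-W>T(t)\}$. If $M(A)>0$, apply (2) to $\Lambda=M(\cdot\mid A)$, for which $u=\ln(1/M(A))$. This gives $T(t)<T(u)$, so $M(A)\le e^{-t}$. The same holds for $-\psi$.

Hence $\zeta:=T^{-1}((|\psi|-W)_+)\in[0,b]$ satisfies $M(\zeta>t)\le2e^{-t}$, and
$$\mathbb E_Me^\zeta=1+\int_0^be^tM(\zeta>t)\,dt\le2b+1.$$
By Fubini's theorem and Markov's inequality, $\mathbb E_{f\sim P}e^{\zeta}\le(2b+1)/\delta$ with probability at least $1-\delta$. On that event, Lemma 16 (Appendix) gives
$$\mathbb E_Q\zeta\le\mathrm{KL}(Q\|P)+\ln\frac{2b+1}\delta$$
for all $Q$. Finally, $|\mathbb E_Q\psi|\le\mathbb E_QT(\zeta)+W\le T(\mathbb E_Q\zeta)+W$. ∎

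#### Step 2: reduction to product measures

Let $M=\otimes_i\mu_i$ and $u=\mathrm{KL}(\Lambda\|M)<\infty$. Let $\nu_i$ be the conditional law under $\Lambda$ of $Z_i$ given $Z_1,\dots,Z_{i-1}$. The $\nu_i$ are random measures. By the chain rule,
$$\sum_iu_i=u,\qquad\text{where } u_i:=\mathbb E_\Lambda\mathrm{KL}(\nu_i\|\mu_i).\tag{3}$$

**Lemma 8.** *Let $E$ be a set of pairs $i<j$, and let the functions $r_{ij}$ take values in $[0,1]$. Then*
$$\Big|\mathbb E_\Lambda\sum_{(i,j)\in E}\Big(r_{ij}(Z_i,Z_j)-\int r_{ij}\,d(\nu_i\otimes\nu_j)\Big)\Big|\le\sqrt{\frac{|E|\,u}2}.$$

**Proof.** For each $j$ and $z$, put
$$N_j(z):=\sum_{i:(i,j)\in E}\Big(r_{ij}(Z_i,z)-\int r_{ij}(\cdot,z)\,d\nu_i\Big),$$
and let $d_j$ be the number of terms. The function $N_j$ is determined by $Z_1,\dots,Z_{j-1}$. The expectation to be bounded is therefore $\sum_j\mathbb E_\Lambda N_j(Z_j)$.

For fixed $z$, the terms of $N_j(z)$ are martingale differences under $\Lambda$. Each lies conditionally in an interval of length one. Hoeffding's lemma gives $\mathbb E_\Lambda e^{\lambda N_j(z)}\le e^{\lambda^2d_j/8}$ for all real $\lambda$.

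This bound persists if $z$ is drawn from $\mu_j$ independently of $Z_1,\dots,Z_{j-1}$. The law of $(Z_1,\dots,Z_j)$ under $\Lambda$ has divergence $u_j$ from the resulting law of $(Z_1,\dots,Z_{j-1},z)$. Lemma 16 then gives $|\mathbb E_\Lambda N_j(Z_j)|\le\sqrt{d_ju_j/2}$. Sum over $j$, and use the Cauchy–Schwarz inequality and (3). ∎

#### Step 3: product measures

Fix $f$ and represent an item by its label and score $(Y,S)=(Y,f(X))$. This does not increase divergences. The loss of a pair is
$$r((y,s),(y',s')):=\mathbb I_{(y-y')(s-s')<0}.$$

In Lemmas 10 and 11 we may assume that the scores have no atoms. Indeed, replace $S$ by $S+\varepsilon Y+\varepsilon^2U$, with $U$ an independent uniform variable. Labels are unchanged and divergences do not increase. As $\varepsilon\downarrow0$, the loss of every pair converges to its original value, so dominated convergence applies.

For two laws $\nu\ll\mu$, write $\eta:=(\nu+\mu)/2$ and $\theta:=d\nu/d\eta-1\in[-1,1]$. Then
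$$\nu-\mu=2\theta\eta,\qquad\mathbb E_\eta\theta=0,\qquad\mathrm{KL}(\nu\|\mu)=\mathbb E_\eta\varphi(\theta).\tag{4}$$
For two such pairs of laws,
$$\nu\otimes\nu'-\mu\otimes\mu'=(\nu-\mu)\otimes\eta'+\eta\otimes(\nu'-\mu').\tag{5}$$

The quantity $V$ arises from the next inequality.

**Lemma 9 (Variance of Ranks).** *Let $F_1,\dots,F_k$ be continuous distribution functions, and let $S_a\sim F_a$. Then*
$$\sum_a\ell_a\operatorname{Var}\Big(\sum_{b\ne a}\ell_bF_b(S_a)\Big)\le\frac V4.$$

**Proof.** Define
$$G_a:=\sum_b\ell_b\big(2F_b(S_a)-1\big),\qquad U_a:=2F_a(S_a)-1,\qquad\rho_a:=G_a-\ell_aU_a.$$
We must show that $\sum_a\ell_a\operatorname{Var}\rho_a\le V$. We first prove that
$$\operatorname{Var}\rho_a\le\mathbb EG_a^2-\ell_a\mathbb E|G_a|+\ell_a^2/6.\tag{6}$$

Drop the index, and write $w=\ell_a$ and $g=\mathbb E\rho$. Since $U$ is uniform on $[-1,1]$,
$$\mathbb EG^2=\operatorname{Var}\rho+g^2+2w\,\mathbb E\rho U+w^2/3.$$
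The variable $\rho$ is a nondecreasing function of $S$. With primes denoting an independent copy, it follows that
$$2\,\mathbb E\rho U=\mathbb E\big[(\rho-\rho')\operatorname{sign}(S-S')\big]=\mathbb E|\rho-\rho'|\ge\mathbb E|\rho-g|.$$
Let $\sigma:=\operatorname{sign}G\in\{-1,1\}$ and $\tau:=\mathbb E\sigma$. Among signs of mean $\tau$, the quantity $\mathbb EU\sigma$ is largest for $\operatorname{sign}(U+\tau)$, where it equals $(1-\tau^2)/2$. Thus
$$\mathbb E|G|=\mathbb E(\rho-g)\sigma+g\tau+w\,\mathbb EU\sigma\le2\,\mathbb E\rho U+g\tau+\frac{w(1-\tau^2)}2.$$
Combining these relations proves (6):
$$\mathbb EG^2-w\,\mathbb E|G|+\frac{w^2}6-\operatorname{Var}\rho\ \ge\ g^2-wg\tau+\frac{w^2\tau^2}2\ \ge\ 0.$$

The mixture of the $F_a$ with weights $\ell_a/\ell$ is continuous. Hence $\sum_a\ell_a\,\mathrm{Law}(|G_a|)$ is Lebesgue measure on $[0,\ell]$. With $L_{k+1}=\ell$, this gives
$$\sum_a\ell_a\mathbb EG_a^2=\frac{\ell^3}3=\sum_a\frac{L_{a+1}^3-L_a^3}3=\sum_a\Big(\ell_aL_a^2+\ell_a^2L_a+\frac{\ell_a^3}3\Big).$$
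It also gives $\sum_{a\le j}\ell_a\mathbb E|G_a|\ge L_{j+1}^2/2$ for every $j$, because the first $j$ classes contribute a part of this measure of mass $L_{j+1}$. The $\ell_a$ are nonincreasing, so summation by parts yields
$$\sum_a\ell_a^2\,\mathbb E|G_a|\ge\sum_a\ell_a\frac{L_{a+1}^2-L_a^2}2=\sum_a\Big(\ell_a^2L_a+\frac{\ell_a^3}2\Big).$$
Now multiply (6) by $\ell_a$ and sum over $a$. The terms $\ell_a^2L_a$ cancel, and so do the cubes, since $\frac13-\frac12+\frac16=0$. What remains is $V$. ∎

**Lemma 10.** *For each class $a$, let $\nu^a\ll\mu^a$ be laws of an item that carries the label $y_a$ of that class. Put*
$$I(\nu):=\sum_{a<b}\ell_a\ell_b\int r\,d(\nu^a\otimes\nu^b),\qquad v:=\sum_a\ell_a\mathrm{KL}(\nu^a\|\mu^a).$$
*Then $|I(\nu)-I(\mu)|\le\sqrt{Vv/2}+\ell v/6$.*

**Proof.** Let $F_b$ be the distribution function of the score under $\eta^b$, and set
$$g_a(s):=\sum_{b\ne a}\ell_b\int r((y_a,s),\cdot)\,d\eta^b\in[0,\ell].$$
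The integral equals $F_b(s)$ if $y_b>y_a$, and $1-F_b(s)$ otherwise. Therefore
$$|g_a(s)-g_a(s')|\le\Big|\sum_{b\ne a}\ell_b\big(F_b(s)-F_b(s')\big)\Big|.$$
A variance is half the mean squared difference of two independent copies. So, with $\bar g_a:=g_a-\mathbb E_{\eta^a}g_a$, Lemma 9 gives $\sum_a\ell_a\mathbb E_{\eta^a}\bar g_a^2\le V/4$. By (4), (5), Lemma 17 and the Cauchy–Schwarz inequality,
$$\begin{aligned}
|I(\nu)-I(\mu)|&=2\Big|\sum_a\ell_a\mathbb E_{\eta^a}\bar g_a\theta^a\Big|\\
&\le2\sum_a\ell_a\mathbb E_{\eta^a}|\bar g_a|\Big(\sqrt{\frac{\varphi(\theta^a)}2}+\frac{\varphi(\theta^a)}{12}\Big)\le\sqrt{\frac{Vv}2}+\frac{\ell v}6.\qquad∎
\end{aligned}$$

**Proof of Theorem 5.** Condition on the labels. Then $M=\otimes_i\mu_i$, where $\mu_i=\mu^a$ for every $i$ in class $a$. Given $\Lambda$, let $\nu^a$ be the average of the $\nu_i$ over class $a$. By convexity of the divergence and (3), $\mathbb E_\Lambda v\le u$.

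Apply Lemma 8 to the $m$ pairs with distinct labels. The integrals in that lemma sum to $I(\nu)$. Lemma 10 and Jensen's inequality then give
$$\begin{aligned}
|\mathbb E_\Lambda\hat R^{\rm part}(f)-R^{\rm part}(f)|&\le\frac1m\Big(\sqrt{\frac{Vu}2}+\sqrt{\frac{mu}2}+\frac{\ell u}6\Big)\\
&\le\Big(1+\sqrt{\tfrac2\ell}\Big)\sqrt{\frac u{2\ell_{\rm eff}}}+\frac u{3\ell_{\rm eff}},
\end{aligned}$$
where the last step uses $\ell m\le2V$ twice. Conclude by Lemma 7, with $W=0$ and $b=2\ell_{\rm eff}$. ∎

For general ranking, the change of measure may also affect the labels. The next lemma isolates that effect by comparing each score with the median score. Write $R(\nu):=\int r\,d(\nu\otimes\nu)$. For a signed measure $\gamma$ on items, let
$$\|\gamma\|_y:=\max\big(|\gamma(Y<y)|,\ |\gamma(Y>y)|\big).$$

**Lemma 11.** *For laws $\nu,\mu$ of $(Y,S)$ with $\mathrm{KL}(\nu\|\mu)<\infty$,*
$$|R(\nu)-R(\mu)|\le\Psi(\mathrm{KL}(\nu\|\mu))+2\,\mathbb E_{Y'\sim\eta}\|\nu-\mu\|_{Y'}.$$

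**Proof.** Let $g(y,s):=\int r((y,s),\cdot)\,d\eta$. Let $F$ be the distribution function of the score under $\eta$, and choose $s_0$ with $F(s_0)=1/2$. By (4) and (5),
$$R(\nu)-R(\mu)=4\,\mathbb E_\eta\big[\theta\,\big(g(Y,S)-g(Y,s_0)\big)\big]+2\int g(y,s_0)\,d(\nu-\mu).\tag{7}$$

Moving a score from $s_0$ to $S$ changes only the comparisons with items scored in between. Hence $|g(Y,S)-g(Y,s_0)|\le\xi/2$, where $\xi:=|2F(S)-1|$ is uniform on $[0,1]$ under $\eta$. By (1) and (4), the first term of (7) is at most $\Psi(\mathrm{KL}(\nu\|\mu))$ in absolute value.

By Fubini's theorem, the second term of (7) equals
$$2\,\mathbb E_{(Y',S')\sim\eta}\big[\mathbb I_{S'<s_0}(\nu-\mu)(Y<Y')+\mathbb I_{S'>s_0}(\nu-\mu)(Y>Y')\big].$$
Its absolute value is at most $2\,\mathbb E\|\nu-\mu\|_{Y'}$. ∎

**Proof of Theorem 6.** Here all the $\mu_i$ equal one law $\mu$. Given $\Lambda$, let $\nu:=\frac1\ell\sum_i\nu_i$, so that $\mathbb E_\Lambda\mathrm{KL}(\nu\|\mu)\le u/\ell$. The average of $\int r\,d(\nu_i\otimes\nu_j)$ over $i<j$ differs from $R(\nu)$ by at most $1/\ell$. Lemmas 8 and 11 and the concavity of $\Psi$ give
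$$|\mathbb E_\Lambda\hat R^{\rm rank}(f)-R^{\rm rank}(f)|\le\Psi\Big(\frac u\ell\Big)+\frac{\sqrt{2u}}\ell+\frac1\ell+2\,\mathbb E_\Lambda\mathbb E_{Y'\sim\eta}\|\nu-\mu\|_{Y'}.$$

Let $\hat\mu$ be the empirical measure, and let $\omega(\mathbf Z):=\sup_y\|\hat\mu-\mu\|_y$. This is the Kolmogorov distance for the labels, and it does not depend on $f$. We have
$$\|\nu-\mu\|_y\le\|\nu-\hat\mu\|_y+\omega.$$
For fixed $y$, both $(\nu-\hat\mu)(Y<y)$ and $(\nu-\hat\mu)(Y>y)$ are averages of $\ell$ martingale differences of conditional range at most one. Hence, for $\lambda>0$,
$$\mathbb E_\Lambda e^{\lambda\|\nu-\hat\mu\|_y}\le4e^{\lambda^2/(8\ell)}.$$
Compare the law of $(\mathbf Z,Y')$, with $\mathbf Z\sim\Lambda$ and $Y'\sim\eta$, to the law in which $Y'$ is drawn independently from $\mu$. The divergence between them is at most $\mathbb E_\Lambda\mathrm{KL}(\eta\|\mu)\le u/(2\ell)$. By Lemma 16,
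$$\mathbb E_\Lambda\mathbb E_{Y'\sim\eta}\|\nu-\hat\mu\|_{Y'}\le\sqrt{\frac{u/(2\ell)+\ln4}{2\ell}}\le\frac{\sqrt u}{2\ell}+\sqrt{\frac{\ln2}\ell}.$$

Thus (2) holds with $T(u)=\Psi(u/\ell)+3\sqrt u/\ell$ and $W=2\omega+3/\sqrt\ell$. Apply Lemma 7 at level $\delta/2$ with $b=\ell^2/9$, noting that $2b+1\le\ell^2/2$. By Theorem 18 (Appendix), $2\omega\le\sqrt{2\ln(4/\delta)/\ell}$ with probability at least $1-\delta/2$. A union bound completes the proof. ∎

## 4. Optimality

In the lower bounds, an input is a sequence $X=(S^1,S^2,\dots)$ whose coordinates are IID given the label. The hypotheses are the coordinate maps $f_j(X)=S^j$ for $j\le e^u$, so they are linear scoring functions. The prior is uniform. A posterior concentrated on one hypothesis then has $\mathrm{KL}(Q\|P)\le u$.

### 4.1 $k$-partite Ranking

Call the class sizes *unimodal* if, listed in the order of the labels, they are first nondecreasing and then nonincreasing. Equal sizes and monotone sizes are examples.

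**Theorem 12 (Optimality of $\ell_{\rm eff}$).** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Fix labels with unimodal class sizes, and let $C\le u\le\ell_{\rm eff}/C$. Then there are class-conditional distributions such that, with probability at least $1-\varepsilon$, some $j\le e^u$ satisfies*
$$R^{\rm part}(f_j)-\hat R^{\rm part}(f_j)\ge(1-\varepsilon)\sqrt{\frac u{2\ell_{\rm eff}}}.$$

For fixed $\delta$, Theorem 5 is therefore tight up to a factor $1+o(1)$ whenever $\ln\ell_{\rm eff}\ll\mathrm{KL}(Q\|P)\ll\ell_{\rm eff}$.

**Proof.** Start from a largest class, and repeatedly add the larger of the adjacent classes. By unimodality, this numbers the classes by nonincreasing size. Moreover, the label of class $a$ lies either above or below the labels of all earlier classes.

Give each item of class $a$ the score $+a$ or $-a$ with equal probability. Its sign alone decides its $L_a$ comparisons with earlier classes, and these are all correct or all wrong. Hence $I(f_j,\mathbf Z)$ is a sum of independent fair bits, of which $\ell_a$ have weight $L_a$. Its variance is $V/4$, and its centered summands are bounded by $\ell/2$.

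Apply Theorem 19 (Appendix) with $\gamma=\varepsilon$ and $t=(1-\varepsilon)\sqrt{Vu/2}$. Since $\ell^2/V\le4/\ell_{\rm eff}$, its conditions hold when $C$ is large. Each $j$ thus satisfies $\mathbb EI-I>t$ with probability at least $e^{-(1-\varepsilon)u}$. These events are independent, so all of them fail with probability at most $\exp(-e^{\varepsilon u}/2)$. This is at most $\varepsilon$ for large $C$. ∎

### 4.2 General Ranking

A large family can imitate any change of measure that preserves the law of the labels.

**Lemma 13.** *Let $\mu,\nu$ be laws of $(Y,S)$ with the same $Y$-marginal and with $\mathrm{KL}(\nu\|\mu)<\kappa$. Let the $S^j$ be IID given $Y$, with $(Y,S^j)\sim\mu$. Let $r$ be any bounded symmetric loss, and let $\varepsilon>0$. With probability tending to one as $\ell\to\infty$, some coordinate $j\le e^{\kappa\ell}$ has empirical risk within $\varepsilon$ of $R(\nu)$.*

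**Proof.** Choose $\kappa'$ with $\mathrm{KL}(\nu\|\mu)<\kappa'<\kappa$. Let $A$ be the set of samples $\{(Y_i,S_i)\}_{i=1}^\ell$ whose empirical risk is within $\varepsilon$ of $R(\nu)$ and on which $d\nu^\ell/d\mu^\ell\le e^{\kappa'\ell}$. The laws of large numbers for sums and for U-statistics give $\nu^\ell(A)\to1$. So, with probability tending to one, the label vector $\mathbf Y$ satisfies $\nu^\ell(A\mid\mathbf Y)\ge1/2$.

The label marginals agree, so $d\nu^\ell/d\mu^\ell$ is also the conditional density given $\mathbf Y$. For such label vectors, therefore, $\mu^\ell(A\mid\mathbf Y)\ge e^{-\kappa'\ell}/2$. Given $\mathbf Y$, the $\lfloor e^{\kappa\ell}\rfloor$ coordinates are independent trials. One of them falls in $A$ with probability tending to one. ∎

**Theorem 14 (Optimality of $\Psi$).** *For all $\kappa,\varepsilon>0$ there is a distribution $D$ with atomless labels such that, with probability tending to one as $\ell\to\infty$, some $j\le e^{\kappa\ell}$ satisfies*
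$$R^{\rm rank}(f_j)-\hat R^{\rm rank}(f_j)\ge\Psi(\kappa)-\varepsilon.$$

**Proof.** By continuity of $\Psi$, choose $\theta$ with
$$\mathbb E\theta=0,\qquad\mathbb E\varphi(\theta)<\kappa,\qquad\mathbb E\max(|\theta|,|\theta'|)\ge\Psi(\kappa)-\varepsilon/2.$$
After splitting any atom at $0$ into two small opposite values, we may assume that $\theta\ne0$. Put $\sigma:=\operatorname{sign}\theta$. Let $\xi$ be uniform on $[0,1]$, with $|\theta|$ a nondecreasing function of $\xi$. Let $\beta$ be an independent fair sign.

With $c:=\mathbb E\theta_+=\mathbb E\theta_-$, the functions
$$H_\pm(t):=c^{-1}\,\mathbb E\big[\theta_\pm\mathbb I_{\xi\le t}\big]$$
are continuous distribution functions. Define
$$S:=\beta\sigma\xi,\qquad Y:=-\beta H_\sigma(\xi).$$
Let $\eta$ be the underlying probability, and set $\nu:=(1+\theta)\eta$ and $\mu:=(1-\theta)\eta$. The laws they induce on $(Y,S)$ have divergence at most $\mathbb E\varphi(\theta)<\kappa$.

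*The label marginals agree.* Under each of the probabilities $\theta_+\eta/c$ and $\theta_-\eta/c$, the label $Y$ is uniform on $[-1,1]$. Hence $\nu-\mu=2(\theta_+-\theta_-)\eta$ has zero $Y$-marginal, and the second term of (7) vanishes. Since $\theta\neq0$, this also shows that the labels are atomless.

*The first term of (7) is extremal.* Under $\eta$, the score is uniform on $[-1,1]$, so $s_0=0$. The items with score $S'$ between $0$ and $S$ have mass $\xi/2$. They satisfy $\beta'\sigma'=\beta\sigma$ and $\xi'<\xi$. There are two cases.

- If $\beta'=\beta$, then $\sigma'=\sigma$ and $Y'-Y=\beta\big(H_\sigma(\xi)-H_\sigma(\xi')\big)$.
- If $\beta'=-\beta$, then $Y'-Y=\beta\big(H_\sigma(\xi)+H_{\sigma'}(\xi')\big)$.

In both cases $Y'-Y$ almost surely has sign $\beta$. So $(Y-Y')(S-S')$ has sign $-\sigma$, while $(Y-Y')(0-S')$ has sign $\sigma$. It follows that $g(Y,S)-g(Y,0)=\sigma\xi/2$. By (7) and the equality case of (1),
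$$R(\nu)-R(\mu)=2\,\mathbb E\,\xi|\theta|\ge\Psi(\kappa)-\varepsilon/2.$$

Replacing $S$ by $-S$ replaces each risk by one minus itself, which reverses the sign of this difference. Lemma 13, with accuracy $\varepsilon/2$, completes the proof. ∎

### 4.3 On the Roles of Transitivity and Confidence

**Proposition 15.** *Let $4/5<c<27/32$, so that $\sqrt{c\kappa}>\Psi(\kappa)$. The following hold for all sufficiently small $\kappa>0$.*

1. *There are a distribution and families of at most $e^{\kappa\ell}$ antisymmetric ranking rules such that, with probability tending to one, some rule has $R^{\rm rank}-\hat R^{\rm rank}\ge\sqrt{c\kappa}$.*
2. *There are a distribution and a single scoring function such that, for large $\ell$, the same inequality holds with probability greater than $e^{-\kappa\ell}$.*

**Proof.** As $p\uparrow3/4$,
$$\mathrm{kl}(p\|\tfrac34)\sim\tfrac83\big(\tfrac34-p\big)^2,\qquad\big(\tfrac9{16}-p^2\big)^2\sim\tfrac94\big(\tfrac34-p\big)^2.$$
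The ratio of the second quantity to the first tends to $27/32$. For small $\kappa$ we can therefore choose $p<3/4$ with $\mathrm{kl}(p\|\frac34)<\kappa$ and $\frac9{16}-p^2>\sqrt{c\kappa}$. In both parts, let $Y$ be uniform on $[0,1]$.

1. Let $X=(Y,S^1,S^2,\dots)$, where the $S^j$ are Bernoulli variables of mean $3/4$, independent of each other and of $Y$. The rule
$$h_j(X,X')=(Y-Y')(1-2S^jS'^j)$$
errs exactly when $S^j=S'^j=1$, so its risk is $9/16$. Apply Lemma 13, with $\nu$ giving the bit mean $p$.

2. Let $X=Y$, and let $f(x)=-x$ for $x\le3/4$ and $f(x)=x$ otherwise. A pair is misranked exactly when both labels are at most $3/4$, so the risk is $9/16$. By Cramér's theorem, with probability $\exp(-\ell\,\mathrm{kl}(p\|\frac34)+o(\ell))$, at most $p\ell$ labels lie in $[0,3/4]$. On that event $\hat R^{\rm rank}(f)\le p^2$. ∎

The first part shows that Theorem 6 fails without transitivity. For the second, take a prior on one function and $\delta=e^{-\kappa\ell}$. Any distribution-free bound on the gap in terms of $\mathrm{KL}(Q\|P)+\ln(1/\delta)$ must then have leading constant at least $27/32$. Theorem 6 reaches $2/3$ because the deviation of the labels, carried by $W$, is paid for once for the whole family.

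## 5. Conclusion

An optimal coloring need not give an optimal ranking bound. For scoring functions, a sample is worth $\ell_{\rm eff}$ independent examples, which extends $\ell_{\min}$ to any number of classes. For general ranking, the worst-case gap is asymptotically $\Psi(\mathrm{KL}(Q\|P)/\ell)$.

Three questions remain open. The first is the optimal bound as a function of both the complexity and the empirical risk, which would contain Theorems 1 and 6. The second concerns class sizes that are not unimodal: Theorem 5 still holds, but the best constant may depend on the order of the labels. The third concerns samples in which only some pairs are compared. Lemmas 7 and 8 apply to any set of pairs, so what is missing there is an analogue of Lemma 9 for a general comparison graph.

## 6. Appendix

### 6.1 Technical Lemmas

**Lemma 16.** *For probability laws $\Lambda,M$ and bounded $g$,*
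$$\mathbb E_\Lambda g\le\mathrm{KL}(\Lambda\|M)+\ln\mathbb E_Me^g.$$
*Consequently, if $C\ge1$ and $\mathbb E_Me^{\lambda g}\le Ce^{\lambda^2n/8}$ for all $\lambda>0$, then*
$$\mathbb E_\Lambda g\le\sqrt{n\big(\mathrm{KL}(\Lambda\|M)+\ln C\big)/2}.$$

**Proof.** The first inequality is that of Donsker and Varadhan. For the second, apply it to $\lambda g$ and optimize over $\lambda$. ∎

**Lemma 17.** *For $\theta\in[-1,1]$,*
$$\theta^2\le\tfrac35\varphi(\theta)\qquad\text{and}\qquad|\theta|\le\sqrt{\varphi(\theta)/2}+\varphi(\theta)/12.$$

**Proof.** The endpoints are immediate. Otherwise,
$$\varphi(\theta)=2\theta^2+2(1+\theta)(\operatorname{artanh}\theta-\theta),$$
which settles the case $\theta\ge0$.

Let $\theta=-t<0$, and put $q:=t/(3+3t)\le1/6$. From $\operatorname{artanh}t-t\le t^3/(3-3t^2)$ we get
$$\varphi(\theta)\ge2t^2(1-q)\ge\tfrac53t^2.$$
Next, $t=3q/(1-3q)$ and $\sqrt{1-q}\ge1-q/(2-q)$. Therefore
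$$\sqrt{\frac{\varphi(\theta)}2}+\frac{\varphi(\theta)}{12}\ge t\Big(1-\frac q{2-q}+\frac{q(1-q)}{2-6q}\Big)\ge t,$$
because $(1-q)(2-q)\ge2-6q$. ∎

### 6.2 Two Classical Inequalities

**Theorem 18 (Dvoretzky–Kiefer–Wolfowitz; Massart, 1990).** *Let $\hat F$ be the empirical distribution function of $\ell$ IID real variables with distribution function $F$. For all $t>0$,*
$$\mathbb P\big(\sup_y|\hat F(y)-F(y)|>t\big)\le2e^{-2\ell t^2}.$$

**Theorem 19 (Kolmogorov; Ledoux and Talagrand, 1991, Lemma 8.1).** *For every $\gamma>0$ there are $C_\gamma,c_\gamma>0$ with the following property. Let $\zeta_i$ be finitely many independent centered variables with $|\zeta_i|\le B$, and let $s^2=\sum_i\mathbb E\zeta_i^2>0$. If $t\ge C_\gamma s$ and $tB\le c_\gamma s^2$, then*
$$\mathbb P\Big(\sum_i\zeta_i>t\Big)\ge\exp\Big(-\frac{(1+\gamma)t^2}{2s^2}\Big).$$
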